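# The Holonomy of Neural Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample network of Atzmon et al. prescribes how a point on a neural level set moves when the network parameters change. We ask where the samples end up when the parameters run through a closed loop, so that the network itself is restored.

They can end up anywhere. Take any network with analytic activations and any compact regular component of its level set. Arbitrarily small loops of the first layer approximate every diffeomorphism isotopic to the identity, and reproduce it exactly on any finite set of samples. No genericity is assumed.

This follows from a classification, in all dimensions and codimensions, for loops that only *translate* the level set. These loops already achieve every such rearrangement, unless the level set is an orthogonal product, an extrinsically symmetric space, or an Angenent oval. For closed surfaces in $\mathbb R^3$, the only exception is the round sphere.

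## 1 Introduction

Let $F(x;\theta):\mathbb R^d\times\mathbb R^m\to\mathbb R^l$ be a neural network with level set $\mathcal S(\theta)=\{x\mid F(x;\theta)=0\}$. Atzmon et al. [1] make this set accessible to gradient descent by giving each sample $p\in\mathcal S(\theta)$ the least-norm derivative that keeps it on the level set:
$$D_\theta p=-D_xF(p;\theta)^\dagger D_\theta F(p;\theta).\tag{1}$$
The same normal velocity is used to carry particles on implicit surfaces [2, 3].

In [1] the samples are drawn afresh at every iteration, so Equation 1 is needed only to first order. Our goal is to understand what happens when it is integrated. The position of a sample then depends on the path of the parameters, and a loop induces a diffeomorphism of the level set. These diffeomorphisms form the *holonomy group*. Its invariants are the properties of a sample set that survive every excursion of the parameters.

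It is known that normal velocities do not follow a translating surface faithfully [3]. The resulting group has been understood for very symmetric shapes. For a translating sphere, Equation 1 is the equation of a bicycle's rear wheel, and the holonomy consists of Möbius transformations [4, 5, 6]. For extrinsically symmetric spaces it also lies in a Lie group [7, 8]. We prove the converse and settle all remaining shapes. Apart from products, there is exactly one more family with finite-dimensional holonomy: the Angenent ovals, known from curve shortening flow [9]. Every other shape has dense holonomy.

Our result is also a controllability theorem. Control of arbitrarily many points, or of diffeomorphisms, is known for generic or specially constructed finite families of vector fields [10, 11, 12]. It is also known for infinite families, such as bracket-generating modules over the smooth functions [13]. Recently, Kazandjian, Mohsen and Pozzoli [14] showed that the gradients of *all* smooth functions generate all vector fields, and hence a dense group. We show that on a compact submanifold of $\mathbb R^d$ the gradients of the $d$ *coordinate* functions already generate a dense group, with a complete list of exceptions.

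## 2 Sample Transport

We consider networks $F(x;\theta)=G(Wx+b;\theta')$ with $G$ smooth. Softplus, tanh and sine activations give analytic $G$. Fix $\theta_0$, and let $\mathcal S$ be a compact connected component of $\mathcal S(\theta_0)$ on which $D_xF$ has rank $l<d$. We call $\mathcal S$ a *compact regular component*. It is a closed submanifold of dimension $n=d-l$.

### 2.1 Paths in the first layer

Along a path $\theta(t)$, a sample obeys
$$\dot p=-D_xF^\dagger\,D_\theta F\,\dot\theta .\tag{2}$$
We use only paths $W(t)=W_0M(t)$, $b(t)=b_0+W_0c(t)$ with $M(t)$ invertible. For these, $F(x;\theta(t))=F(M(t)x+c(t);\theta_0)$. The component moves to $M(t)^{-1}(\mathcal S-c(t))$ and stays compact and regular, so Equation 2 transports it by diffeomorphisms.

### 2.2 Translation loops

Take $M=I$, and let $P_y$ be the orthogonal projection onto $T_y\mathcal S$. Since $D_xF^\dagger D_xF$ projects onto the normal space, the point $y=p+c\in\mathcal S$ satisfies
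$$\dot y=X_{\dot c}(y),\qquad X_v(y):=P_yv.\tag{3}$$
The field $X_v$ is the gradient on $\mathcal S$ of the height function $\langle v,\cdot\rangle$. Equation 3 makes sense for any closed submanifold of $\mathbb R^d$. Closed polygons $c$ give the group
$$\mathrm{Hol}(\mathcal S)=\{\exp X_{v_k}\circ\dots\circ\exp X_{v_1}\mid v_1+\dots+v_k=0\}.$$
The subgroup $\mathrm{Hol}_\varepsilon(\mathcal S)$ comes from polygons inside the open $\varepsilon$-ball about $0$.

Let $\mathrm{Diff}_0(\mathcal S)$ be the group of diffeomorphisms isotopic to the identity. We call a subgroup *universal* if:

- it is $C^\infty$-dense in $\mathrm{Diff}_0(\mathcal S)$; and
- for every $\varphi\in\mathrm{Diff}_0(\mathcal S)$ and every finite set of samples, it has an element that agrees with $\varphi$ on that set.

For $n\ge2$, a universal group takes any $N$ distinct samples to any $N$ distinct targets. For $n=1$ the cyclic orders must agree.

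If the $X_v$ generate a finite-dimensional Lie algebra, their orbits on $N$-tuples have bounded dimension. In that case $\mathrm{Hol}(\mathcal S)$ is not universal.

## 3 Level sets with restricted holonomy

We describe three ways in which universality fails.

### 3.1 Products

We call $\mathcal S$ a *product* if it is congruent to $\mathcal S_1\times\mathcal S_2\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$, where neither factor is a point. The factors are then submanifolds, being smooth retracts of $\mathcal S$. Equation 3 decouples, and $\mathrm{Hol}(\mathcal S)=\mathrm{Hol}(\mathcal S_1)\times\mathrm{Hol}(\mathcal S_2)$. It therefore suffices to classify submanifolds that are not products.

### 3.2 Extrinsically symmetric spaces

We call $\mathcal S$ *extrinsically symmetric* if its second fundamental form is parallel, $\nabla\mathrm{II}=0$. Examples are round spheres, the matrix groups $SO(k)$ and $U(k)$, and the Veronese manifold $\{ww^T\mid |w|=1\}$.

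Ferus [15] proved that every compact connected example is congruent, in its affine hull, to an isotropy orbit $\mathrm{Ad}(U)x_0\subset\mathfrak m$. Here $\mathfrak u\oplus\mathfrak m$ is a Cartan decomposition of a semisimple Lie algebra, and $(\mathrm{ad}\,x_0)^3=\mathrm{ad}\,x_0$. In particular, $\mathcal S$ lies on a sphere.

The whole Lie algebra acts on this orbit, and the $X_v$ belong to that action [8]. Indeed, the isotropy algebra at $x$ is the sum of the $0$- and $1$-eigenspaces of $\mathrm{ad}\,x$, so it contains $v+[x,v]$. Thus $v\in\mathfrak m$ acts at $x$ as $-[x,v]\in\mathfrak u$ does, namely by $[x,[x,v]]=P_xv$.

### 3.3 Angenent ovals

An *Angenent oval* is a planar curve similar to
$$\cos x_2=\lambda\cosh x_1,\qquad |x_2|<\pi/2,\qquad 0<\lambda<1 .$$
It is not an ellipse. Otherwise $\lambda\cosh x=\cos(\beta\sqrt{1-x^2/\alpha^2})$ would be an identity of entire functions, and on the imaginary axis only the right side attains $1$.

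For $a>b>0$ and $\gamma=\sqrt{a^2-b^2}$, put
$$x_1=\tfrac1\gamma\,\mathrm{artanh}\big(\tfrac\gamma a\sin t\big),\qquad x_2=-\tfrac1\gamma\arctan\big(\tfrac\gamma b\cos t\big).$$
This parametrizes the oval $\cos\gamma x_2=\frac ba\cosh\gamma x_1$, and
$$\frac{dx}{dt}=\frac{(a\cos t,\;b\sin t)}{a^2\cos^2t+b^2\sin^2t}.\tag{4}$$
The gradients of $x_1$ and $x_2$ are therefore $a\cos t\,\partial_t$ and $b\sin t\,\partial_t$, which generate $\mathfrak{sl}_2(\mathbb R)$. Four samples on a translating oval keep the cross-ratio of their values of $\tan(t/2)$.

## 4 Universality

Our main result is that this list is complete.

**Theorem 1.** *Let $\mathcal S\subset\mathbb R^d$ be a closed connected smooth submanifold of positive dimension that is not a product. Exactly one of the following holds:*

1. *$\mathrm{Hol}(\mathcal S)$ is universal;*
2. *$\mathcal S$ is extrinsically symmetric;*
3. *$\mathcal S$ is an Angenent oval.*

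*In the first case, if $\mathcal S$ is analytic, then $\mathrm{Hol}_\varepsilon(\mathcal S)$ is universal for every $\varepsilon>0$.*

The level sets used in [1] are hypersurfaces and curves. A closed hypersurface or curve is never a product, since each factor has positive dimension and codimension. It is extrinsically symmetric only if it is a round sphere or circle.

**Corollary 1.** *A closed connected hypersurface or curve has universal translation holonomy if and only if it is not a round sphere, a circle, or an Angenent oval.*

A small change of the weights removes all the exceptions.

**Theorem 2.** *Let $\mathcal S$ be a compact regular component of a level set of a smooth network. Loops of $(W,b)$ of the form in Section 2.1 induce a universal subgroup of $\mathrm{Diff}_0(\mathcal S)$. If the network is analytic, the loops can be confined to any neighborhood of $(W_0,b_0)$.*

The proofs are in Appendix A. We first show that, outside products and symmetric spaces, the generated vector fields have arbitrary linear parts at their zeros. Two possibilities remain. Either all jets occur, which gives density, or all the fields are projective. In the projective case the embedding has a rational differential. A count of its poles forces the Veronese manifold when $n\ge2$, while $n=1$ gives the circle and the ovals.

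## 5 Conclusions

Samples carried by Equation 1 record the path of the parameters, and the final network imposes only topological constraints on where they are. This does not affect the first-order use of Equation 1 in [1]. It does mean that a method which reuses samples, or reads correspondences from them, cannot rely on any path-independent geometric relation between them.

Our results require smooth activations, as Equation 1 is undefined on the creases of a ReLU level set. Analyticity cannot be dropped from the statement about small translation loops, since these fix a sample in the middle of a flat piece. We give no bound on the length of the loops. Such bounds, and the holonomy of actual training trajectories, remain open.

## A Proofs

We may assume that $\mathcal S$ affinely spans $\mathbb R^d$, so that $v\mapsto X_v$ is injective. Let $\Gamma$ be the group generated by the flows of the $X_v$. It is transitive, since the $X_v$ span every tangent space. Let $L$ be the Lie algebra generated by all $g_*X_v$ with $g\in\Gamma$. Let $\mathfrak g$ be its $C^\infty$-closure in the space $\mathrm{Vec}(\mathcal S)$ of vector fields.

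We write $A_v$ for the shape operator of the normal part of $v$, so that $\nabla X_v=A_v$. At a point of $\mathcal S$ farthest from the origin, some $A_v$ is negative definite.

### A.1 From vector fields to loops

The first lemma uses standard arguments from control theory; compare [11].

**Lemma 1.** *If $\mathfrak g=\mathrm{Vec}(\mathcal S)$, then $\mathrm{Hol}(\mathcal S)$ is universal. If $\mathcal S$ is also analytic, then every $\mathrm{Hol}_\varepsilon(\mathcal S)$ is universal.*

*Proof.* Every vector field is a sum of brackets, by a partition of unity and the identity $2f\partial_1=[\partial_1,x_1f\partial_1]-[x_1\partial_1,f\partial_1]$. So $[L,L]$ is dense.

For a subgroup $H$, let $\mathfrak l(H)$ consist of the fields whose flows lie in $\overline H$. By the Trotter and commutator product formulas, this is a closed Lie algebra. It contains $[Y,Z]$ whenever the short-time commutators of the flows of $Y$ and $Z$ lie in $H$.

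The group $\mathrm{Hol}$ contains $[\Gamma,\Gamma]$. Hence $\mathfrak l(\mathrm{Hol})$ is $\Gamma$-invariant and contains the brackets of the generators of $L$. It therefore contains $[L,L]$, and so all fields. Since flows generate a dense subgroup of $\mathrm{Diff}_0$, the group $\mathrm{Hol}$ is dense.

Let $\mathcal S^{(N)}$ be the manifold of $N$-tuples of distinct points. Consider the fields $(v,X_v,\dots,X_v)$ on $\mathbb R^d\times\mathcal S^{(N)}$. By the orbit theorem [16], their orbits are also tangent to $(0,Y,\dots,Y)$ for all $Y\in[L,L]$. By density the orbits are open, so they are the connected components. Thus $(0,p_1,\dots,p_N)$ can be steered to $(0,\varphi p_1,\dots,\varphi p_N)$ for any $\varphi\in\mathrm{Diff}_0$.

Now let $\mathcal S$ be analytic, and let $L_0$ be the Lie algebra generated by the $X_v$. Suppose a continuous functional $\ell$ vanishes on $L_0$, and let $Y\in L_0$. The function $t\mapsto\ell((\exp tX_v)_*Y)$ is analytic with zero Taylor series, so it vanishes. By Hahn–Banach, $\overline{L_0}$ is $\Gamma$-invariant and equals $\mathfrak g$.

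The algebra $\bigcap_\varepsilon\mathfrak l(\mathrm{Hol}_\varepsilon)$ contains every $[X_u,X_v]$. If it contains $Y$, then $(\exp tX_v)_*Y\in\mathfrak l(\mathrm{Hol}_\varepsilon)$ for $|tv|<\varepsilon/2$. Differentiating shows that it contains $[X_v,Y]$. So it contains the dense subspace $[L_0,L_0]$. The interpolation argument also applies, with $L_0$ in place of $L$ and the $\varepsilon$-ball in place of $\mathbb R^d$. ∎

### A.2 Linear parts

Define the Lie algebra
$$\mathfrak i_p=\{\nabla Y(p)\mid Y\in\mathfrak g,\ Y(p)=0\}\subset\mathfrak{gl}(T_p\mathcal S).$$
The next lemma rests on the known fact that the fields $X_v$ induce the Levi-Civita connection [17].

**Lemma 2.** *The family $\mathfrak i$ is invariant under parallel transport. It contains all shape operators and all curvature operators $R(u,v)$.*

*Proof.* Let $c$ be a smooth curve in $\mathcal S$. The flow of $X_{\dot c(t)}$ lies in $\overline\Gamma$, so it preserves $\mathfrak g$. It moves $c(0)$ along $c$. Since $\nabla X_{\dot c(t)}$ vanishes at $c(t)$, its differential along $c$ is parallel transport.

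If $v$ is normal at $p$, then $X_v$ vanishes at $p$ with linear part $A_v$. If $u,v$ are tangent at $p$, then $[X_u,X_v]=A_vX_u-A_uX_v$ vanishes at $p$. Its linear part is $z\mapsto A_{\mathrm{II}(z,u)}v-A_{\mathrm{II}(z,v)}u$, which is $-R(u,v)$ by the Gauss equation. ∎

For $\mathfrak h\subset\mathfrak{gl}(V)$, the prolongation $\mathfrak h^{(k)}$ consists of the homogeneous polynomial fields of degree $k+1$ whose $k$-th partial derivatives are linear fields in $\mathfrak h$. We use the theorem of Cartan and Kobayashi–Nagano [19], as stated in [20, Theorem 1.1]: *an irreducible complex $\mathfrak h$ with $\mathfrak h^{(2)}\neq0$ is $\mathfrak{gl}$, $\mathfrak{sl}$, $\mathfrak{sp}$ or $\mathfrak{csp}$.*

**Lemma 3.** *If $\mathcal S$ is not a product and $\mathfrak i_p\ne\mathfrak{gl}(T_p\mathcal S)$, then $\nabla\mathrm{II}=0$.*

*Proof.* Since $\mathfrak i\ne0$, we have $n\ge2$. Put $V=T_p\mathcal S$ and $\mathfrak h=\mathfrak i\cap\mathfrak i^T=\mathfrak k\oplus\mathfrak p$, where $\mathfrak k$ is the skew part and $\mathfrak p$ the symmetric part. These families are parallel. By Lemma 2, $\mathfrak p$ contains the shape operators. By Ambrose–Singer, $\mathfrak k$ contains the Riemannian holonomy algebra. So $\mathfrak k$-invariant tensors and subspaces extend to parallel ones on the universal cover $\tilde{\mathcal S}$.

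*Step 1: $\mathfrak h$ is irreducible.* A proper invariant subspace has an invariant orthogonal complement. By de Rham's theorem, the two split $\tilde{\mathcal S}$ as a Riemannian product, and $\mathrm{II}$ vanishes on mixed pairs of vectors. Moore's lemma [18] states that such an immersion is a product of immersions into orthogonal subspaces. Its image $\mathcal S$ would be a product.

*Step 2: reduction to $\mathfrak h^{(2)}=0$.* For a symmetric cubic form $C$, define $C_x$ by $\langle C_xy,z\rangle=C(x,y,z)$. Let
$$\mathcal C=\{C\mid C_x\in\mathfrak p\text{ for all }x\}.$$
The map taking $C$ to the field $\frac12C_xx$ embeds $\mathcal C$ in $\mathfrak h^{(1)}$. By the Codazzi equation, and since $\mathfrak p$ is parallel, every normal component of $\nabla\mathrm{II}$ lies in $\mathcal C$. We may therefore assume $\mathcal C\ne0$.

The commutant of $\mathfrak h$ is a division algebra closed under transposition, and its symmetric elements are scalars. If it were larger than $\mathbb R$, it would contain an invertible skew $J$. Then
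$$C(Jx,y,z)=-C(x,Jy,z)=C(x,y,Jz)=-C(Jx,y,z)$$
for all $C\in\mathcal C$, forcing $\mathcal C=0$. So $\mathfrak h\otimes\mathbb C$ is irreducible.

It is not $\mathfrak{gl}$, by hypothesis. It is not $\mathfrak{sl}$, because some shape operator is definite. Suppose it is $\mathfrak{sp}$ or $\mathfrak{csp}$ with $n\ge4$. Then $\mathfrak h$ preserves a real symplectic form $\sigma$ up to scale. The traceless algebra $\mathfrak k$ fixes $\sigma$, so $\sigma$ extends to a parallel form on $\tilde{\mathcal S}$, and $\mathcal L_{X_v}\sigma=\frac2n(\operatorname{tr}A_v)\sigma$. Taking the exterior derivative shows that $\operatorname{tr}A_v=\operatorname{div}X_v$ is constant, hence zero. This again contradicts definiteness. Therefore $\mathfrak h^{(2)}=0$.

*Step 3: $\mathcal C$ is a line.* The graded Lie algebra $V\oplus\mathfrak h\oplus\mathfrak h^{(1)}$ is semisimple. Otherwise it would have a nonzero graded abelian ideal. Bracketing with $V$ and using irreducibility, that ideal would contain $V$. It would then contain $[V,\mathfrak h^{(1)}]\ne0$, which does not commute with $V$.

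So the grading is inner, that is, $I\in\mathfrak h$. The Killing form $B$ pairs $V$ and $\mathfrak h^{(1)}$ perfectly. On $\mathfrak h$ it equals the Killing form of $\mathfrak h$ plus twice the trace form. It is thus invariant under $k\mapsto-k^T$, which gives $B(\mathfrak k,\mathfrak p)=0$. For $C\in\mathcal C$, $k\in\mathfrak k$ and $x\in V$ we obtain
$$B([k,C],x)=B(k,[C,x])=0,\qquad B(C,x)=B(I,[C,x])=-2\operatorname{tr}C_x .$$
Hence $\mathfrak k$ fixes $C$. Moreover, $C$ is determined by the $\mathfrak k$-fixed vector $u$ defined by $\langle u,x\rangle=\operatorname{tr}C_x$.

Let $u'$ be any $\mathfrak k$-fixed vector, so that $C_{u'}$ commutes with $\mathfrak k$. For $P\in\mathfrak p$, the element $k=[C_{u'},P]\in\mathfrak k$ has $\operatorname{tr}k^2=\operatorname{tr}([k,C_{u'}]P)=0$, so $k=0$. Thus $C_{u'}$ is a scalar.

For $C\neq0$ we have $\operatorname{tr}C_u=|u|^2\ne0$. The identity $C_uu'=C_{u'}u$ then shows that $u'$ is a multiple of $u$. So $\mathcal C$ is a line. Rescale its generator $C$ and the vector $u$ so that $|u|=1$ and $C_u=I$, and extend both to parallel fields on $\tilde{\mathcal S}$.

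We also have $n\ge3$. For $n=2$ the fixed vector would force $\mathfrak k=0$, and $\mathfrak h$ would be a commuting family of symmetric operators, hence reducible.

*Step 4: compactness.* We now have $\nabla\mathrm{II}=C\otimes\xi$ for a normal field $\xi$ on $\tilde{\mathcal S}$. We show that $\xi\neq0$ would produce an unbounded helix in $\mathcal S$.

Since $u$ is parallel, $R(u,\cdot)=0$, and $\nabla_uR=0$ by the second Bianchi identity. Differentiate the Gauss equation along $u$, using $\nabla_u\mathrm{II}=\langle\cdot,\cdot\rangle\xi$. This shows that any two eigenvalues of $A_\xi$ sum to zero. As $n\ge3$, we get $A_\xi=0$. Equivalently, $\xi$ is orthogonal to the span $\mathcal N$ of the values of $\mathrm{II}$.

Put $\xi'=\nabla^\perp_u\xi$. Differentiating $\langle\xi,\mathrm{II}\rangle=0$ along $u$ gives $A_{\xi'}=-|\xi|^2I$. For a unit vector $y\perp u$, commuting two derivatives of $\mathrm{II}$ gives
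$$C(y,\cdot,\cdot)\,\xi'-\langle\cdot,\cdot\rangle\,\nabla^\perp_y\xi=R^\perp(u,y)\,\mathrm{II}(\cdot,\cdot).$$
The right side lies in $\mathcal N$ by the Ricci equation. Evaluating on $(u,y)$ yields $\xi'\in\mathcal N$.

Let $\eta=\mathrm{II}(u,u)$ and $\mu=|\eta|^2$. By the Gauss equation and $R(u,\cdot)=0$, the form $\langle\mathrm{II}(u,x),\mathrm{II}(y,z)\rangle$ is symmetric. It lies in $\mathcal C$, so it equals $\mu C$, and $A_\eta=\mu I$. The vector $\mu\xi'+|\xi|^2\eta\in\mathcal N$ thus has zero shape operator, so it vanishes.

Along an integral curve $c$ of $u$, the derivatives in $\mathbb R^d$ are
$$\dot c=u,\qquad \dot u=\eta,\qquad\dot\eta=-\mu u+\xi,\qquad\dot\xi=\xi'.$$
It follows that $\mu$, $|\xi|$ and the vector $a=|\xi|^2u+\mu\xi$ are constant. Since $\langle\dot c,a\rangle=|\xi|^2$ and $c$ is bounded, $\xi=0$. ∎

### A.3 Higher jets

A matrix $Z\in\mathfrak{sl}_{n+1}$ defines the *projective field* $[w]\mapsto Zw\bmod w$ on projective space. The following dichotomy uses Cartan's method for transitive Lie algebras.

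**Lemma 4.** *If $\mathfrak i_p=\mathfrak{gl}(T_p\mathcal S)$, then one of the following holds:*

*(a) every finite jet of a vector field at $p$ is the jet of an element of $\mathfrak g$;*

*(b) there is a covering $\mathcal S\to\mathbb{RP}^n$ under which each $X_v$ is the lift of a projective field $Z_v$.*

*Proof.* Take a chart centered at $p$. Let $\mathfrak g_k$ be the space of homogeneous fields of degree $k+1$ that occur as lowest Taylor terms of elements of $\mathfrak g$. These spaces form a graded Lie algebra containing all constant and linear fields.

For $n\ge2$, the homogeneous fields of a given degree $\ge2$ are the sum of two non-isomorphic irreducible $\mathfrak{gl}_n$-modules: the divergence-free fields and the radial fields $f(x)x$. So there are three cases.

*Case 1: $\mathfrak g_1$ is divergence-free, possibly zero.* We show that this is impossible for every $n\geq1$. Choose $E\in\mathfrak g$ with $E(p)=0$ and $\nabla E(p)=I$. Multiplying a volume density by $e^f$ adds $Ef$ to $\operatorname{div}E$. We can therefore choose the density so that $\operatorname{div}E-n$ has zero 2-jet at $p$.

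On $\mathfrak g$, the map $\psi(Y)=d(\operatorname{div}Y)(p)$ depends only on the 1-jet of $Y$. The identity $\operatorname{div}[Y,Z]=Y\operatorname{div}Z-Z\operatorname{div}Y$ gives $\psi([E,Y])=\psi(Y)$. But $\mathrm{ad}\,E$ has only the eigenvalues $-1$ and $0$ on 1-jets. So $\psi=0$.

The same identity now shows that $\chi(Y)=\operatorname{div}Y(p)$ vanishes on brackets. Differentiating along flows shows that $\chi$ is $\Gamma$-invariant. By transitivity, $\chi(Y)=\operatorname{tr}\nabla Y(q)$ at every zero $q$ of $Y$. For a suitable $X_v$ this trace is negative at one zero. It is nonnegative at the minimum of $\langle v,\cdot\rangle$, a contradiction.

*Case 2: $n\ge2$ and $\mathfrak g_1$ contains all quadratic fields.* We have
$$[x_2^2\partial_2,x_2^j\partial_1]=jx_2^{j+1}\partial_1,\qquad[x_2^j\partial_1,x_1^2\partial_1]=2x_1x_2^j\partial_1 .$$
The first field is divergence-free and the second is not. By induction all homogeneous fields occur, which gives (a). For $n=1$ and $\mathfrak g_2\ne0$, the same follows from $[x^2\partial,x^j\partial]=(j-2)x^{j+1}\partial$.

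*Case 3: $\mathfrak g_1$ is the space of radial quadratic fields, and $\mathfrak g_2=0$ if $n=1$.* For $n\ge2$ we also have $\mathfrak g_2=0$. Indeed, if $\partial_iY=\ell_i(x)x$, then $\ell_i(e_j)x+\ell_i(x)e_j$ is symmetric in $i,j$. Taking the trace in $x$ shows that $\ell_i(e_j)$ is symmetric, and then $\ell_i=0$.

Thus $\mathfrak g_k=0$ for $k\ge2$. The fields of $\mathfrak g$ that vanish to infinite order at $p$ form a closed ideal of finite codimension. Modulo this ideal, $(\exp tX_v)_*Y$ solves a linear ODE, so the ideal is $\Gamma$-invariant. By transitivity it is zero.

The eigenspaces of $\mathrm{ad}\,E$ now identify $\mathfrak g$ with $\mathfrak g_{-1}\oplus\mathfrak g_0\oplus\mathfrak g_1=\mathfrak{sl}_{n+1}(\mathbb R)$. The isotropy algebra at $p$ becomes that of a point of $\mathbb{RP}^n$. By the Lie–Palais theorem, the simply connected group of $\mathfrak g$ acts transitively on $\mathcal S$. The stabilizer of $p$ is an open subgroup of the normalizer of the isotropy algebra, and this normalizer is the stabilizer of the point of $\mathbb{RP}^n$. This gives (b). ∎

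### A.4 Density

To pass from jets to density we use Razmyslov's alternating polynomials [21]. The technique in the next lemma is his; we include a proof of the form we need.

Let $D=n^2+2n$. Call a multilinear noncommutative polynomial *balanced* if its variables are divided into blocks of size $D$ and it is alternating in each block.

**Lemma 5.** *(i) For balanced $\Psi$ and vector fields $Y_i$ on an $n$-manifold, $\Psi(\mathrm{ad}\,Y_1,\mathrm{ad}\,Y_2,\dots)$ is an endomorphism of the tangent bundle. It vanishes at any point where all the fields of one block vanish.*

*(ii) Some balanced $\Psi$ is nonzero on the adjoint representation of $\mathfrak{sl}_{n+1}(\mathbb R)$.*

*Proof.* (i) The value of $\Psi(\mathrm{ad}\,Y)Z$ at the origin of a chart depends only on finite jets. So we may assume that all fields are monomials $x^\alpha\partial_i$. Give such a monomial the weight $|\alpha|-1$. Weights add under brackets, and only fields of weight $-1$ are nonzero at the origin.

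A nonzero result needs distinct monomials within each block. There are $n$ monomials of weight $-1$ and $n^2$ of weight $0$, so each block has total weight at least $0$. Hence the result vanishes at the origin whenever $Z$ does, and the operator has order zero. A block of fields vanishing at the origin has weight at least $2n$, which gives the second claim.

(ii) By multilinearity we may use the real form $\mathfrak{su}(n+1)$, of dimension $D$. Let $\kappa$ be its Killing form, and let $b_1,\dots,b_D$ be orthonormal for $-\kappa$. We substitute $\mathrm{ad}\,b$ whenever we evaluate a variable at $b$.

The matrices $\mathrm{ad}\,b_i$ are linearly independent, so some $D$ of their entries form a nonzero determinant. With matrix units $y_j$ that select these entries,
$$\sum_\tau\operatorname{sgn}(\tau)\,y_0x_{\tau(1)}y_1\cdots x_{\tau(D)}y_D$$
is nonzero at $x=b$. By Burnside's theorem, each $y_j$ is a combination of words in the $\mathrm{ad}\,b_i$. Choose words that give a nonzero value, and give each letter its own variable. We obtain a multilinear $f(x;z_1,\dots,z_r)$ that is alternating in $x$ and nonzero on the representation.

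Let $f^*$ be the reversed polynomial, with the sign that makes it evaluate to the transpose of $f$. Put $h=f^*(x';z')f(x;z)$. Set $x=x'=b$ and $z_j=z'_j=b_{i_j}$, and sum over all indices $i_j$. The result is a nonzero sum of positive semidefinite matrices.

It remains to produce each summation by alternation. Replacing $h$ by $\sum_ih(x_1,\dots,[a,[a',x_i]],\dots,x_D;\dots)$, with new variables $a,a'$, preserves all alternations. Since $x$ is an alternating block of size $D$, this multiplies the value by $\operatorname{tr}(\mathrm{ad}\,a\,\mathrm{ad}\,a')=\kappa(a,a')$.

Do this with $D-1$ pairs $a_i,a_i'$. Then alternate over $(a_1,\dots,a_{D-1},z_j)$ and over $(a'_1,\dots,a'_{D-1},z'_j)$. Evaluating both new blocks at $b$ gives $\pm(D-1)!$ times the sum over $z_j=z'_j=b_i$. Repeating for every $j$ gives $\Psi$. ∎

**Lemma 6.** *In case (a) of Lemma 4, $\mathfrak g=\mathrm{Vec}(\mathcal S)$.*

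*Proof.* Let $\mathcal E$ be the algebra of bundle endomorphisms $T$ with $T\mathfrak g\subset\mathfrak g$. Let $\mathcal A$ be the algebra of functions $f$ with $fI\in\mathcal E$. Both are closed, unital, $\Gamma$-invariant, and stable under Lie derivatives along $\mathfrak g$.

*The algebra $\mathcal A$ contains a nonconstant function.* By Lemma 5, suitable projective fields on $\mathbb R^n$ make $\Psi(\mathrm{ad}\,Y)$ nonzero at some $x_0\ne0$. Multiply the fields of one block by a polynomial that vanishes at $0$ and equals $1$ to high order at $x_0$. The resulting polynomial endomorphism vanishes at $0$ but has a nonzero Taylor coefficient there. Matching these fields to high order by elements of $\mathfrak g$, we obtain $T\in\mathcal E$ with $T(p)=0$ and $T(q)\ne0$ for some $q$.

The fiber $\mathcal E_q$ contains $I$ and is stable under commutators with $\mathfrak i_q=\mathfrak{gl}_n$. So it is either $\mathbb RI$ or the full matrix algebra, and by transitivity the same holds at every point. In the first case $T$ is already a nonconstant scalar.

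In the second case, the values at $q$ of the elements of $\mathcal E$ vanishing at $p$ form a nonzero ideal, hence all matrices. There is a polynomial without constant term whose values on $n\times n$ matrices are scalar and not all zero [21, 22]. Evaluating it on such elements gives $f\in\mathcal A$ with $f(p)=0\ne f(q)$.

*The algebra $\mathcal A$ separates tangent vectors and points.* By transitivity, the differentials of $\mathcal A$ span a nonzero subspace of every cotangent space. This subspace is $\mathfrak i$-invariant, so it is the whole space.

Suppose $\mathcal A$ does not separate $y$ and $y'$. Then $X_vf(y)=X_vf(y')$ for all $f\in\mathcal A$, so $X_v(y)=0$ if and only if $X_v(y')=0$. Hence $P_y=P_{y'}$. The set of unseparated pairs is $\Gamma$-invariant, so the two points keep equal velocities under Equation 3. Thus $g(y')-g(y)=y'-y$ for all $g\in\Gamma$. By transitivity $\mathcal S+(y'-y)\subset\mathcal S$, and compactness gives $y=y'$.

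Nachbin's theorem [23] states that a unital subalgebra separating points and tangent vectors is $C^\infty$-dense. So $\mathcal A=C^\infty(\mathcal S)$, and every field $Y=\sum_i\langle Y,e_i\rangle X_{e_i}$ lies in $\mathfrak g$. ∎

### A.5 The projective case

**Lemma 7.** *In case (b) of Lemma 4, $\mathcal S$ is a circle or an Angenent oval if $n=1$. It is similar to the Veronese manifold if $n\ge2$.*

*Proof.* Let $J$ be the bundle map on projective space that sends $v$ to the value of the field $Z_v$. On $\mathcal S$, the differential of the inclusion is the right inverse of $J$ whose image is orthogonal to $\ker J$. It is therefore the lift of the vector-valued form
$$\omega=J^T(JJ^T)^{-1},\qquad\text{which satisfies}\quad d\omega=0,\quad J\omega=I.\tag{5}$$

*Curves.* Every nonzero $X_v$ changes sign, so every nonzero $Z_v$ has negative determinant. As $d\ge2$, the $Z_v$ form a negative definite plane in $(\mathfrak{sl}_2,\det)$. Such a plane is conjugate to the span of $\cos t\,\partial_t$ and $\sin t\,\partial_t$.

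By the singular value decomposition we may assume $X_{e_1}=a\cos t\,\partial_t$ and $X_{e_2}=b\sin t\,\partial_t$, with $a\ge b>0$. Equation 5 becomes Equation 4. This gives a circle if $a=b$ and an Angenent oval otherwise.

From now on $n\ge2$.

*Step 1: the poles of $\omega$.* Extend Equation 5 rationally to $\mathbb{CP}^n$. The determinant $\delta=\det JJ^T$ is a section of $(\Lambda^nT\mathbb{CP}^n)^{\otimes2}$. It is thus a real homogeneous polynomial of degree $2n+2$, and it has no real projective zeros. The polar divisor of $\omega$ is nonempty, since $\mathbb{CP}^n$ has no nonzero holomorphic 1-forms. It is invariant under conjugation and has no real points.

A subspace of $\mathbb C^{n+1}$ without nonzero real vectors meets its conjugate trivially. Consequently,
$$\text{every projective subspace in the polar divisor has dimension at most }\tfrac{n-1}2.\tag{6}$$
In particular, no component is a hyperplane.

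Let $\Delta$ be an irreducible component. Near a general point, take coordinates $(t,y)$ with $\Delta=\{t=0\}$. Since $\omega$ is closed,
$$\omega=\rho\,\frac{dt}t+d\big(t^{-k}h(t,y)\big),$$
with $\rho\in\mathbb C^d$ constant, $h$ holomorphic, and $k\ge0$ minimal.

If $k=0$, then $\rho\ne0$, and $J\omega=I$ forces the field $Z_\rho$ to vanish on $\Delta$. Then $\Delta$ lies in an eigenspace of a nonscalar matrix and is a hyperplane. So $k\ge1$, and $h_0=h(0,\cdot)$ is nonzero. We have
$$\omega(\partial_t)=t^{-k-1}\big(-kh_0+O(t)\big),\qquad\omega(\partial_{y_j})=t^{-k}\big(\partial_jh_0+O(t)\big).\tag{7}$$
Hence $Jh_0=0$ and $J\partial_jh_0=0$ on $\Delta$. Differentiate the first identity along $\Delta$ and use the second. We find that the field $Z_{h_0(w)}$ vanishes at $[w]\in\Delta$, and that its linear part there annihilates $T_{[w]}\Delta$.

*Step 2: a rank bound.* Let $r$ be the generic rank of $y\mapsto[h_0(y)]\in\mathbb{CP}^{d-1}$. Let $\Phi$ be a connected local fiber through a general point, of dimension $s=n-1-r$. We claim that $\Delta$ contains a projective subspace of dimension $s$. We may assume $s\ge1$.

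Along $\Phi$, the matrix $Z_{h_0}$ is a multiple of a fixed matrix, and $\Phi$ lies in one of its eigenspaces. Subtract that eigenvalue to obtain $Z\ne0$. Let $H_w\subset\mathbb C^{n+1}$ be the hyperplane tangent to the cone over $\Delta$ at $w$. By Step 1, $ZH_w\subset\mathbb Cw$ for $[w]\in\Phi$.

Suppose $ZH_w\ne0$ somewhere on $\Phi$. Then $\operatorname{rank}Z\le2$, and an open part of $\Phi$ lies in $\mathbb P(\operatorname{im}Z)$. So $s=1$ and $\Delta$ contains that line.

Otherwise $H_w=\ker Z$ is constant, and $\Phi$ lies in a general fiber of the Gauss map of $\Delta$. The closure of such a fiber is a projective subspace [24]. This proves the claim.

By (6), it follows that $r\ge(n-1)/2$.

*Step 3: counting degrees.* After reordering, $h_0,\partial_1h_0,\dots,\partial_rh_0$ are independent. By Equation 7, the product of the largest $r+1$ singular values of $\omega$ is at least a constant times $|t|^{-(k+1+kr)}$. The other singular values are bounded below, because $J\omega=I$ and $J$ is bounded.

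Since $\Lambda^n\omega=\Lambda^nJ^T/\delta$, the polynomial $\delta$ vanishes along $\Delta$ to order at least $k+1+kr>k(n+1)/2$. Comparing with $\deg\delta=2n+2$ gives
$$\sum_\Delta k_\Delta\deg\Delta<4 .$$
Every component has degree at least $2$. So there is only one component, and $k=1$. It is defined by a real polynomial without real zeros, which must be a definite quadratic form. Choose coordinates in which this form is $w^Tw$.

The complement of this quadric has first homology $\mathbb Z/2$, so $\omega$ has a single-valued primitive there, with a simple pole along the quadric. After a translation, the inclusion $x$ of $\mathcal S$ is therefore given by
$$\langle v,x\rangle=\frac{w^TY_vw}{2\,w^Tw}.$$
Here $v\mapsto Y_v$ is an injective linear map into the space $\mathrm{Sym}_0$ of real traceless symmetric matrices.

*Step 4: identification.* The critical points of this height function are the zeros of $X_v$. So $Y_v$ and $Z_v$ have the same real eigenvectors. In particular, $Z_v\in\mathrm{Sym}_0$.

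Write $Y_i=Y_{e_i}$ and $Z_i=Z_{e_i}$. For orthonormal $w,z$, the identity $J\omega=I$ gives $\sum_i(z^TZ_iw)(z^TY_iw)=1$. Equivalently,
$$\sum_i\operatorname{tr}(Z_iY)\operatorname{tr}(Y_iY)=2\operatorname{tr}Y^2\tag{8}$$
for every symmetric $Y$ with spectrum $(1,-1,0,\dots,0)$.

In any orthonormal basis, these $Y$ include the differences $E_{ii}-E_{jj}$ of diagonal matrix units. Polarization extends Equation 8 to all traceless diagonal matrices, and hence to all of $\mathrm{Sym}_0$. It follows that the $Y_i$ span $\mathrm{Sym}_0$.

The map $Y_v\mapsto Z_v$ is thus an endomorphism of $\mathrm{Sym}_0$. It preserves sets of eigenvectors, so it multiplies each $ww^T-I/(n+1)$, $|w|=1$, by a scalar. This scalar is continuous in $w$ and is an eigenvalue of the endomorphism, so it is constant. These matrices span $\mathrm{Sym}_0$, so $Z_v=cY_v$ for a constant $c$.

Equation 8 now says that $Y\mapsto(\operatorname{tr}Y_iY)_i$ is a similarity from $\mathrm{Sym}_0$ to $\mathbb R^d$. It maps $\frac12(ww^T-I/(n+1))$ to $x$. So $\mathcal S$ is similar to the Veronese manifold. ∎

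### A.6 The theorems

*Proof of Theorem 1.* The three cases exclude each other by Sections 2.2 and 3. Suppose that $\mathcal S$ is neither extrinsically symmetric nor an Angenent oval. By Lemma 3, $\mathfrak i=\mathfrak{gl}$, so Lemma 4 applies. Circles and Veronese manifolds are extrinsically symmetric, so Lemma 7 excludes case (b). Lemma 6 gives $\mathfrak g=\mathrm{Vec}(\mathcal S)$, and Lemma 1 finishes the proof. ∎

*Proof of Theorem 2.* We first find $M$ arbitrarily close to $I$ such that $M^{-1}\mathcal S$ is none of the examples of Section 3. Applying $M^{-1}$ amounts to changing the inner product on the affine hull of $\mathcal S$. It suffices to show that the exceptional inner products lie in finitely many proper linear subspaces of the space of quadratic forms.

*Symmetric spaces.* If $\mathcal S$ is extrinsically symmetric for some inner product, it lies on a sphere. That quadratic form then agrees on $\mathcal S$ with an affine function. Such forms make up a linear subspace. The subspace is proper, since otherwise every polynomial would restrict to an affine function on the infinite set $\mathcal S$.

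*Ovals.* If $\mathcal S$ is an Angenent oval for some inner product, it is not an ellipse, so its compact group of affine symmetries is finite. An oval has a mirror symmetry. The inner product must therefore be invariant under one of finitely many reflections.

*Products.* A product structure gives a self-adjoint projection $\Pi\ne0,I$ that preserves every tangent space. Regard $\mathrm{II}$ as taking values in $\mathbb R^d/T_p\mathcal S$, which makes it independent of the inner product. Differentiating $\Pi Y$ for tangent fields $Y$ gives $\mathrm{II}(x,\Pi y)=\Pi\,\mathrm{II}(x,y)$.

Let $\Pi,\Pi'$ be two such projections, possibly for different inner products, and put $K=[\Pi,\Pi']$. Computing $\mathrm{II}(\Pi x,\Pi'y)$ in both orders gives $\mathrm{II}(x,Ky)=0$. So the tangent space is constant along the integral curves of $KX_v$, and these curves have constant velocity. By compactness $KX_v=0$. The tangent spaces span $\mathbb R^d$, so $K=0$.

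A commuting family of projections is finite. Each of its members other than $0$ and $I$ is self-adjoint only for a proper subspace of forms. This establishes the choice of $M$.

Now move $W$ along the segment from $W_0$ to $W_0M$, and let $\tau:\mathcal S\to M^{-1}\mathcal S$ be the resulting transport. Run a translation loop there, and return along the same segment. These loops induce $\tau^{-1}\,\mathrm{Hol}(M^{-1}\mathcal S)\,\tau$, which is universal by Theorem 1. For an analytic network we use $\mathrm{Hol}_\varepsilon$ instead. The loops then stay in any prescribed neighborhood of $(W_0,b_0)$ once $M-I$ and $\varepsilon$ are small. ∎
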